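# The True Optimal Training-Test Split in the Intervals Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kearns studied the fraction γ of a sample that cross validation should reserve for testing by minimizing an upper bound on its error. We ask which γ minimizes the error itself, and answer this for his main example: learning a step function with s segments from m noisy examples. We expand the expected error to second order and find the optimal γ, with exact constants, for every positive noise rate below 1/2 and every s that is not within a polylogarithmic factor of m. The answer differs from the minimizer of the bound in three ways:

- The optimal γ is of order $\ln\ln m/\ln m$ for fixed s, so it tends to 0 while the minimizer of the bound tends to 1. For $s\gg\ln^2 m$ it is of order $s^{-1/2}$, rather than $(\ln m/s)^{1/3}$.
- One split, chosen without knowing s, asymptotically matches training on the whole sample with s known. The smallest such split is $c\ln\ln m/\ln m$ for an explicit and sharp constant c.
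- The optimal γ need not decrease as the target becomes more complex. At low noise it rises near $s=m^{2/3}$, by a factor that is unbounded as the noise rate tends to 0.

## 1 INTRODUCTION

Kearns [6] bounded the error of hold-out cross validation in terms of an approximation rate and an estimation rate. For the intervals problem, his analysis of this bound leads to the split

$$\frac{\gamma}{1-\gamma}=\left(\frac{\log m}{s}\right)^{1/3}. \tag{1}$$

He treated (1) as a qualitative guide and proposed four general properties of cross validation. Property (C) says that a single γ is nearly optimal for a wide range of targets. Property (D) says that the optimal γ decreases as the target becomes more complex. His experiments could not resolve (D), and he asked for natural problems that strongly violate one of the properties.

We determine the optimal split in the intervals problem directly. Sharper upper bounds do not settle the question. Fast-rate oracle inequalities such as that of Blanchard and Massart [2] bound the error by $(1+\varepsilon)$ times that of the best candidate, plus $O(\log m/(\varepsilon\gamma m))$. Optimizing this expression gives the cube root again.

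The bounds overlook two facts. First, the serious candidates form two nested chains, one overfitting and one underfitting. Choosing among them amounts to minimizing a random walk with drift, and the number of candidates does not matter. Second, the first spurious segments that training finds are the most extreme runs of noise in the sample, and they contain about $\ln m$ points each. A vanishing test fraction is enough to expose them.

The closest earlier results concern other models. Square-root laws for the split were derived by Amari et al. [1] for early stopping in smooth models, and by Joseph [5] for a risk estimation criterion in linear regression. Maillard [8] approximates the hold-out criterion near the best model by a drifted Brownian motion in density estimation, and we adopt this local point of view. Zou, Wang and Li [10] and Pein and Shah [9] use the large cost of spurious change points to show that two-fold cross validation can recover their number in regression.

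Our proofs also use three older ideas: exchange arguments for optimal step functions [7], the two-sided random walk describing a change point estimate [4], and the logarithmic length of extreme segments of a random walk [3]. We prove the versions we need.

## 2 THE FORMALISM

Inputs are uniform on $[0,1]$. The target $f$ has $s\ge2$ segments of equal width, labeled alternately $\pm1$. Each observed label is flipped independently with a fixed probability $\eta\in(0,1/2)$. We write $|A|$ for the measure of a set of inputs, and $\epsilon_g(h)=|\{h\ne f\}|$.

Of the m examples, $k=\gamma m$ are used for testing and $n=m-k$ for training, where $1\le k<m$. Let $x_1<\dots<x_n$ be the training inputs, with labels $y_i$. The *cell* of index i is the set of points nearest to $x_i$. We identify a set of indices with the union of its cells, and a labeling in $\{\pm1\}^n$ with a step function. Hypotheses therefore switch labels at midpoints between training inputs.

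For $1\le d\le n$, let $h_d$ minimize the number of training mistakes among labelings with at most d segments, with ties broken lexicographically. Equivalently, $h_d$ minimizes the *cost*

$$\#\{i:h(x_i)\ne y_i\}+\sum_i2^{-i}\mathbf 1[h(x_i)=1].$$

The cost is additive over indices, and distinct labelings have distinct costs.

Cross validation selects the smallest $\hat d$ that minimizes the test error. We put $\epsilon_{cv}=\mathbb E\,\epsilon_g(h_{\hat d})$ and let $\gamma_{opt}$ be any γ minimizing it. The following quantities appear throughout:

$$\theta=1-2\eta,\qquad r=\frac{\eta}{1-\eta},\qquad \kappa=1-2\sqrt{\eta(1-\eta)},$$

$$\ell=\frac{\ln m}{\theta\ln(1/r)},\qquad B=\frac12+\frac{\eta(2-\eta)}{\theta^2}+\frac{2\eta(1-\eta)}{\theta}.$$

Limits are taken as $m\to\infty$, possibly along a subsequence, and s and γ may depend on m. The notation $\tilde O$ hides a fixed power of $\ln m$. A quantity is *negligible* if it is $O(\ln^{-C}m)$ for every C. "With high probability" means with probability $1-O(m^{-3})$.

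*We assume throughout that $s/m$ is negligible.* For example, $s\le m^{0.99}$ suffices. In Sections 3 to 5 we also assume $\gamma\le1-\delta$ for some fixed $\delta>0$. Implicit constants may depend on η and δ.

## 3 THE TRAINED HYPOTHESES

Let $z_i=y_if(x_i)$. These signs are independent of each other and of the inputs, and have mean θ. A random walk $S_j$ with such steps ever reaches $-a$ with probability $r^a$.

A *run* is a set I of consecutive indices. It is *a-deep* if $z(I)=\sum_{i\in I}z_i\le-a$. An index is *safe* if it lies in no 0-deep run, and a *cluster* is a maximal run of unsafe indices. There are three kinds of cluster:

- An *end cluster* contains index 1 or n.
- A *switch cluster* is one for which $f(x_i)$ is not constant on the cluster together with its neighboring indices.
- All other clusters are *ordinary*.

**Lemma 1.** *There are $L=O(\ln m)$, $Q=O(\ln^2m)$ with $Q\ge 2L$, and $\Lambda_0=\tilde O(1)$ such that the following hold with high probability.*

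*(a) Every run I of j indices has measure $O((j+\ln m)/n)$ and satisfies $z(I)=\theta j+O(\sqrt{j\ln m})$. In particular, 0-deep runs have at most L indices. Every segment of f contains $(1+o(1))n/s$ inputs.*

*(b) Every cluster has at most Q indices.*

*(c) Let U consist of the indices within Q places of a switch of f, or of those within Q places of one given segment of f. For every $a\ge0$, only $\tilde O(r^a\,\#U+1)$ indices of U start an a-deep run.*

*(d) For every $a\ge1$, at least $nr^a/\Lambda_0-1$ ordinary clusters contain an a-deep run and have no cell of measure below $1/(\Lambda_0n)$.*

**Proof:** Part (a) follows from Chernoff bounds and a union bound. For (b) and (c), we condition on the inputs and, by (a), consider only runs of at most L indices. Events concerning indices at least $2L$ apart are then independent.

Index i is safe if $z_i=1$ and the walks leaving i in both directions stay nonnegative. This has probability at least $(1-\eta)(1-r)^2$, which gives (b). An a-deep run starts at a given index with probability at most $r^a$. Chernoff bounds within residue classes modulo $2L$ give (c).

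For (d), cut the indices into blocks of length $3Q$. Discard blocks on which f is not constant, and blocks containing a cell of measure below $1/(100Qn)$. Representing the spacings as normalized independent exponentials shows that, with high probability, there are at most $n/(20Q)$ such cells. So at least $n/(4Q)$ blocks remain.

Given the inputs, each remaining block independently has an a-deep run in its middle third with probability at least $r^a-m^{-5}$. By (b), the cluster of that run and its neighbors lie inside the block, so the cluster is ordinary. Take $\Lambda_0=100Q\ln^2m$. If $nr^a\ge\Lambda_0$, a Chernoff bound gives (d), and otherwise (d) is vacuous. ∎

From now on we work on the event of Lemma 1.

The *difference runs* of two labelings are the maximal runs on which they differ. The *effect* of such a run is the change in the number of switches when it is flipped in the first labeling. Each of its two boundaries contributes 0 at an end of the sample, $-1$ at an existing switch, and $+1$ otherwise. Both effects and cost changes add over difference runs.

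Let $E_1$ be the prefix of at most L indices that is cheapest to flip in f, and $E_2$ the corresponding suffix. Either may be empty. A nonempty $E_i$ is 0-deep, so $n|E_i|$ has exponentially decaying tails, uniformly in n.

**Lemma 2.** *(a) For $d\ge s$, every difference run of f and $h_d$ is 0-deep. It is a* shift *of one switch (effect 0), an* end run *(effect 1), or an* extra run *(effect 2). The hypothesis $h_s$ has only shifts, each as cheap as possible. On a cluster containing no extra run, $h_d$ equals $h_s$, possibly with $E_1$ or $E_2$ flipped.*

*(b) For $d<s$, $h_d$ is obtained from $h_s$ by flipping some pairwise nonadjacent segments of $h_s$ and at most one of $E_1,E_2$. Each segment of $h_s$ has measure $1/s+\tilde O(1/n)$ and costs at least $\theta n/(2s)$ to flip.*

**Proof:** Flipping a run I in f adds $z(I)$ mistakes. A difference run of nonnegative effect can be undone without adding switches, so it is 0-deep. A run of negative effect is a union of whole segments of f, and so adds at least $\theta n/(2s)\gg L$ mistakes.

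Suppose there is a negative run. Then the positive effects total at most 1, since otherwise we could lower the cost by undoing that run and at most two positive runs. If $d\ge s$, undoing everything except the shifts is now feasible and cheaper. So there is no negative run when $d\ge s$.

If $d<s$, there must be a negative run. Each negative run is a single segment. Otherwise it contains an interior segment, and flipping only that segment is cheaper and has effect $-2$.

Finally, where there is no extra run, any shift or end run can be replaced by the cheapest one without changing the number of switches. ∎

**Lemma 3.** $\mathbb E\,\epsilon_g(h_s)=B(s-1)/(n+1)+O(m^{-2})$.

**Proof:** Fix a switch of f. Summing the $z_i$ outward in both directions gives a two-sided random walk, which we extend to an infinite one. With high probability, $h_s$ moves the switch by K indices, where K is the leftmost or the rightmost minimizer of this walk. Which of the two occurs depends on the direction of the switch, and by symmetry we may take the leftmost.

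Identify the ends of $[0,1]$. The true switch and the n inputs cut the circle into $n+1$ exchangeable spacings. Given $K\ne0$, the switch of $h_s$ is therefore at mean distance $(|K|+\frac12)/(n+1)$ from the true one. Given $K=0$, the distance is half the absolute difference of two spacings, and the same formula holds. It remains to show that $\mathbb E|K|=B-\frac12$.

Let $-M$ and $-M'$ be the minima of the right and left walks. Then

$$\Pr[M>M']=\frac r{1+r}=\eta,\qquad \mathbb E\max(M,M')=\sum_{a\ge1}(2r^a-r^{2a})=\frac{\eta(2-\eta)}\theta .$$

A walk conditioned to reach $-a$ has drift $-\theta$ until it does so, and takes mean time $a/\theta$. If $M>M'$, then K is the first visit of the right walk to its minimum. Otherwise $|K|$ is the last visit of the left walk to its minimum. After each visit to its minimum, a walk returns there with probability η, in mean time $1+1/\theta$. The mean time from the first visit to the last is thus $2\eta/\theta$. Hence

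$$\mathbb E|K|=\frac{\eta(2-\eta)}{\theta^2}+(1-\eta)\frac{2\eta}\theta=B-\frac12.\qquad ∎$$

## 4 THE COMPETING HYPOTHESES

We now compare each $h_d$ with $h_s$. Put

$$A_d=\{h_d\ne h_s\},\qquad F=\{h_s\ne f\},\qquad \Delta_d=\epsilon_g(h_d)-\epsilon_g(h_s)=|A_d|-2|A_d\cap F| .$$

**Lemma 4.** *For a sufficiently large $\Lambda=\tilde O(1)$, we have $|E_1|+|E_2|\le\Lambda/n$ and the following.*

*(a) For $d\ge s$, every extra run I of $h_d$ satisfies $r^{-z(I)}\le\Lambda(|A_d|+1/n)$.*

*(b) For every d, $\Delta_d\ge|A_d|/2-\Lambda/n$.*

*(c) At most one difference run of $h_d$ and $h_{d+1}$ avoids both ends of the sample. For $d\ge s$, these two hypotheses differ on measure at most $\Lambda/n$. Also, $|A_n|\ge1/\Lambda$.*

**Proof:** (a) Let $a=-z(I)$. Every ordinary cluster containing an $(a+1)$-deep run meets $A_d$. Otherwise, exchanging I for that run would improve $h_d$. Now apply Lemma 1(d).

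(b) For $d\ge s$, the set $A_d\cap F$ lies in switch clusters that contain extra runs. By (a) and Lemma 1(c), its measure is $\tilde O((s/n)|A_d|+1/n)$. This suffices because $s/n$ is negligible. For $d<s$, each flipped segment has measure about $1/s$ and meets F in measure $\tilde O(1/n)$.

(c) Suppose $h_{d+1}\ne h_d$. No nonempty family of their difference runs has total effect 0, because exchanging it between the two hypotheses would improve one of them. So the interior runs either all have effect 2 or all have effect $-2$. There are at most two other runs, each of effect $\pm1$.

The hypothesis $h_{d+1}$ has exactly $d+1$ segments. The hypothesis $h_d$ has at least $d-1$, or else flipping a single difference run would improve it. The total effect is therefore 1 or 2. With two or more interior runs, this forces the effects to be $2,2,-1,-1$, which contain a family of total 0. So there is at most one interior run.

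For $d\ge s$, each of the at most three difference runs lies in a cluster, which bounds their measure. Finally, $h_n$ fits every label, so Lemma 1(d) with $a=1$ bounds $|A_n|$ from below. ∎

The next lemma gives the two chains.

**Lemma 5.** *Let $20\Lambda/n\le t=\tilde O(m^{-1/2})$ and $\mathcal D=\{d:|A_d|\le3t\}$. Except with negligible probability, there are a set Ω with $|\Omega|/t$ negligible and two finite chains*

$$\emptyset=C_0\subset C_1\subset\cdots,\qquad C_0\subset C_{-1}\subset\cdots,$$

*each of total measure $O(t)$, with the following properties.*

*(a) Outside Ω, the sets F, $E_1$, $E_2$ and the unions of the two chains are pairwise disjoint. Outside Ω, each $A_d$ with $d\in\mathcal D$ is the union of one set $C_{j(d)}$ with none, one or both of $E_1,E_2$.*

*(b) Each increment of the positive chain is a run I with $r^{-z(I)}\le4\Lambda t$. Each increment of the negative chain is a segment of $h_s$.*

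*(c) Every j with $|C_j|\le3t/2$ equals $j(d)$ for some $d\in\mathcal D$, and the least such d increases with j. The positive chain continues beyond measure $3t/2$. So does the negative chain, unless $ts<1/4$, in which case it is trivial.*

**Proof:** *Overfitting.* Let a be the least integer with $r^a\le4\Lambda t$. By Lemma 4(a), every extra run of $h_d$ with $d\in\mathcal D$ is a-deep.

Call an ordinary cluster *simple* if it contains an a-deep run but no two disjoint ones. Put into Ω every other cluster that contains an a-deep run. The expected number of these clusters is

$$\tilde O(sr^a+nr^{2a}). \tag{2}$$

Their expected measure is thus $t\cdot\tilde O(s/n+t)$, and Markov's inequality gives the required bound on it.

Let $I_1,I_2,\dots$ be the cheapest runs of the simple clusters, one from each cluster, in increasing order of cost. Take $d\ge s$ in $\mathcal D$. In a simple cluster, $h_d$ flips either nothing or the cheapest run. All these runs have effect 2, so by exchange $h_d$ uses an initial portion $I_1,\dots,I_{j(d)}$ of the list. Set $C_j=I_1\cup\dots\cup I_j$, up to the largest j that is used. Lemma 2(a) describes $h_d$ on the remaining clusters outside Ω.

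Now increase d from s until $|A_d|$ first exceeds $2t$. By Lemma 4(c), this happens without leaving $\mathcal D$, and $j(d)$ changes by at most 1 at each step. At the last step $|C_{j(d)}|>3t/2$. This proves (c) for $j\ge0$.

*Underfitting.* If $ts<1/4$, no $d<s$ lies in $\mathcal D$. Otherwise let $J=\lceil4ts\rceil$. We claim that, except with negligible probability, the J segments of $h_s$ that are cheapest to flip are interior and pairwise nonadjacent.

Let $Y_b$ be the sum of the $z_i$ over segment b of f. It is within $w=O(\ln m)$ of the cost of flipping segment b of $h_s$. Given the inputs, the $Y_b$ are independent and have the form $N_b-2\,\mathrm{Bin}(N_b,\eta)$ with $N_b\sim n/s$. Within $O(\sqrt{N_b\ln m})$ of the mean, consecutive binomial probabilities have ratio $1+\tilde O(\sqrt{s/n})$. Hence, for every y,

$$\Pr[Y_b\le y+2w+1]\le2\Pr[Y_b\le y]+m^{-5}.$$

Let $y_0$ be the least integer with $\sum_b\Pr[Y_b\le y_0]\ge J\ln^2m$. Then $\sum_b\Pr[Y_b\le y_0+2w]\le3J\ln^2m$. By Chernoff bounds, with high probability at least J of the $Y_b$ are at most $y_0$, and at most $J'=\lceil6J\ln^2m\rceil$ of them are at most $y_0+2w$. The J cheapest segments are then among the $J'$ with smallest $Y_b$, where ties are broken at random.

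Unconditionally, the $Y_b$ are exchangeable, so these $J'$ segments form a uniformly random subset. It contains an end segment or two adjacent segments with probability $O(J'^2/s)=\tilde O(t^2s)=\tilde O(s/m)$. This proves the claim.

Let $C_{-j}$ be the union of the j cheapest segments, for $j\le J$. If $d\in\{s-2j,s-2j+1\}$, then $h_d$ flips at least j segments. By Lemma 2(b) and the claim, it flips exactly the j cheapest, and $A_{s-2j}=C_{-j}$. No $d<s-2J$ lies in $\mathcal D$.

To obtain disjointness, add to Ω the part of $C_{-J}$ that lies in F or in an a-deep run. By Lemma 1(c), this part has measure $J\cdot\tilde O(r^a/s+1/n)=t\cdot\tilde O(t+s/n)$. ∎

**Lemma 6.** *Let $t=\tilde O(1/m)$ and fix $\varepsilon\in(0,1)$. Except with negligible probability, every run with $r^{-z(I)}\le4\Lambda t$ has measure $(1\pm\varepsilon)\ell/n$.*

**Proof:** Since $r^{\theta\ell}=1/m$, such a run has sum $-b$ with $b\ge(1-o(1))\theta\ell$. The expected number of runs with j indices and sum $-b$ is at most

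$$n\Pr[S_j=-b]=nr^b\Pr[S_j=b],$$

and $\sum_j\Pr[S_j=b]=1/\theta$. Thus the values $b>(1+\varepsilon/4)\theta\ell$ contribute $O(m^{-\varepsilon/4})$ runs in expectation.

For the remaining b we have $nr^b=\tilde O(1)$. By Hoeffding's inequality, the lengths j outside $(1\pm\varepsilon/2)\ell$ contribute $O(m^{-c})$ for some $c>0$. For the other lengths, the measure of a given run is independent of the $z_i$ and falls outside $(1\pm\varepsilon)\ell/n$ with probability $O(m^{-c})$. ∎

## 5 THE EXPANSION

Let $X(\tau)$, $\tau\in\mathbb R$, be a two-sided compound Poisson process with $X(0)=0$. Moving away from 0 in either direction, it jumps at rate 1, by $-1$ with probability η and by $+1$ otherwise. We have $\mathbb E\,r^{X(\tau)/2}=e^{-\kappa|\tau|}$, so $r^{X/2}$ is a supermartingale on each side. Therefore

$$\Pr[X(\tau)\le0\text{ for some }\tau\ge x]\le e^{-\kappa x}. \tag{3}$$

For $u\in[0,\infty)$ and $v\in[0,\infty]$, consider the grid $\{\dots,-2v,-v,0,u,2u,\dots\}$. Spacing 0 means the whole half-line, and spacing ∞ means that there are no points on that side. Let $\hat\tau$ be the infimum of the minimizers of X on the grid, and define

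$$G(u,v)=\mathbb E|\hat\tau| .$$

This is finite by (3). It is positive because X can be negative at a positive grid point. The calculation in Lemma 3 gives

$$G(0,\infty)=\frac{\mathbb EM}{\theta}=\frac\eta{\theta^2},\qquad G(0,0)=\mathbb E|K|+\Pr[K\le0]=B+\frac\theta2. \tag{4}$$

The term $\Pr[K\le0]$ appears because, when $K\le0$, the infimum lies one further jump to the left.

**Theorem 1.** *Write $\epsilon_{cv}=B(s-1)/(n+1)+R$.*

*(i) If $k\le\sqrt m$, then $mR/\sqrt s\to\infty$.*

*(ii) If $k\ge\sqrt m$, then $-\nu\le kR\le O(1)$ for some negligible ν.*

*(iii) If $k\ge\sqrt m$, $\gamma\to0$, $\gamma\ell\to u<\infty$ and $k/s\to v\le\infty$, then $kR\to G(u,v)$.*

*(iv) If $\gamma\to0$ and $\gamma\ell\to\infty$, then $\Pr[\hat d=s]\to1$. Up to negligible terms, $kR$ lies between the maximum and the sum of*

$$e^{-(\kappa+o(1))\gamma\ell}\qquad\text{and}\qquad(b_0+o(1))\gamma^2 ,$$

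*where $b_0\ge0$ depends only on η, $f(0)$ and $f(1)$.*

**Proof:** By Lemma 3, $R=\mathbb E\Delta_{\hat d}+O(m^{-2})$. Condition on the training sample. Let $T_d$ be the number of test mistakes of $h_d$ minus that of $h_s$, so that $T_{\hat d}\le0$.

(i) Apply Lemma 5 with $t=(s/m)^{1/4}m^{-1/2}$. The sets $A_d$ of measure at most t all lie in one set of measure $O(t)$. Since $kt$ is negligible, all these d have $T_d=0$, except with negligible probability.

By Lemma 4(c), some $d'$ satisfies $1/(2\Lambda k)\le|A_{d'}|\le1/(\Lambda k)$. By Lemma 4(b), at least a quarter of $A_{d'}$ lies outside F. So with probability at least $c/\Lambda$, exactly one test point falls in $A_{d'}$, and this point lies outside F and is mislabeled. In that case $T_{d'}<0$.

On the intersection of these events, $|A_{\hat d}|>t$ and $\Delta_{\hat d}\ge t/4$. In any case $\Delta_{\hat d}\ge-\Lambda/n$ with high probability. Hence $R\ge c't/\Lambda-\tilde O(1/m)\gg\sqrt s/m$.

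(ii) For the rest of the proof take $t=\Lambda\ln^2m/k$. The variable $T_d$ is a sum of k independent terms in $[-1,1]$, each with mean $\theta\Delta_d$ and second moment $|A_d|$. If $|A_d|>t$, Lemma 4(b) and Bernstein's inequality give $\Pr[T_d\le0]\le e^{-ckt}$. So with high probability $|A_{\hat d}|\le t$ and $k|\Delta_{\hat d}|=\tilde O(1)$. It follows that events of negligible probability contribute negligibly to $kR$.

We may therefore restrict the selection to $\mathcal D$, assume the conclusions of Lemma 5, and assume that no test point falls in Ω. We may also take the test points in the chains and in $E_1,E_2$ to form a Poisson process of intensity k, at a cost of $O(kt^2)$ in total variation.

Now $T_d$ is the sum of the noise signs of the test points in $A_d\setminus\Omega$, and

$$\Delta_d=|A_d\setminus\Omega|+O(|\Omega|).$$

This gives the lower bound in (ii). The sets $A_d\setminus\Omega$ lie on eight chains, one for each side and each choice of end runs. By (3),

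$$\Pr\big[k|A_{\hat d}\setminus\Omega|\ge x\big]\le8e^{-\kappa x}. \tag{5}$$

This gives the upper bound, and also uniform integrability.

(iii) Since $\gamma\to0$, we have $k|E_1\cup E_2|\to0$ in probability, so these sets contain no test point with probability tending to 1. Put $\tau_j=\operatorname{sign}(j)\,k|C_j\setminus\Omega|$. By Lemma 5(a), we can represent $T_d$ as $X(\tau_{j(d)})$. By Lemma 5(c), cross validation selects the leftmost minimizer of X among the $\tau_j$ with $|C_j|\le3t/2$. Note that $kt\to\infty$.

On the left, the $\tau_j$ are spaced $(1+o(1))k/s$ apart, up to a negligible total error. On the right, the gaps are $O(\gamma\ln m)$, which tends to 0 if $u=0$. If $u>0$, then $t=\tilde O(1/m)$, and Lemma 6 gives $\tau_j\to ju$ in probability.

Almost surely, X is piecewise constant, has no jump at an isolated grid point, and tends to $+\infty$ in both directions. The selected point therefore converges in distribution to $\hat\tau$, and (5) gives convergence of the means.

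(iv) Here $t=\tilde O(1/m)$, so the negative chain is trivial. Fix a small $\varepsilon>0$, and let a be as in the proof of Lemma 5. Except with negligible probability, all of the following hold:

- Ω is empty, by (2).
- Every increment of the positive chain has measure $(1\pm\varepsilon)\ell/n$, by Lemma 6.
- Neither $E_i$ is $(a/2)$-deep, and $|E_1|+|E_2|\le\varepsilon\ell/n$.

The set $A_{s+1}$ is the cheaper of $E_1,E_2$, which we call E. Every $d\ge s+2$ in $\mathcal D$ has $j(d)\ge1$, since $I_1$ removes more mistakes than the two end runs together.

By (5), the event $\hat d\ge s+2$ has vanishing probability and contributes at most $e^{-(\kappa-O(\varepsilon))\gamma\ell}$ to $kR$. Conversely, this event occurs whenever the test signs in $I_1$ have negative sum and $E_1\cup E_2$ contains no test point. Cramér's theorem gives $\Pr[X(\tau)<0]=e^{-(\kappa+o(1))\tau}$ as $\tau\to\infty$. So the contribution is at least $e^{-(\kappa+O(\varepsilon))\gamma\ell}$.

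The event $\hat d=s+1$ requires $T_{s+1}<0$. Given the training sample, the latter has probability $\eta k|E|+O(k^2|E|^2)$. Thus $\hat d=s+1$ has probability $O(\gamma)$ and contributes at most

$$\mathbb E\big[k|E|\,;\,T_{s+1}<0\big]=\big(\eta\,\mathbb E[(n|E|)^2]+o(1)\big)\gamma^2 .$$

This quantity is also a lower bound on $kR$, because $T_{s+1}<0$ implies $\hat d\ne s$ and hence $|A_{\hat d}|\ge|E|$.

Finally, the number of cells in E is determined by the walks starting at the two ends of the sample and by $f(0),f(1)$. It has a limiting law with exponential tails, and the rescaled spacings converge to independent exponentials. So $\eta\,\mathbb E[(n|E|)^2]$ has a limit $b_0$. Letting $\varepsilon\to0$ completes the proof. ∎

## 6 THE OPTIMAL SPLIT

**Theorem 2.** *The optimal test fraction satisfies*

$$\gamma_{opt}\sim\begin{cases}\dfrac{\ln(\ell^2/s)}{\kappa\ell}&\text{if } s\ll\ln^2m,\\[2.5ex] \sqrt{\dfrac{\eta}{\theta^2Bs}}&\text{if }\ln^2m\ll s\ll m^{2/3},\\[2.5ex] \sqrt{\dfrac{B+\theta/2}{Bs}}&\text{if } s\gg m^{2/3}.\end{cases}$$

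*The transitions are described as follows. If $\ell/\sqrt s\to\alpha<\infty$ and $m/s^{3/2}\to\beta\le\infty$, then every limit point of $\gamma_{opt}\sqrt s$ lies in $(0,\infty)$ and minimizes*

$$\Psi(g)=Bg+G(\alpha g,\beta g)/g .$$

**Proof:** Put $\Phi(\gamma)=m\big(\epsilon_{cv}-B(s-1)/(m+1)\big)$. For $\gamma\le1-\delta$,

$$\Phi(\gamma)=(1+o(1))\,B(s-1)\frac{\gamma}{1-\gamma}+\frac{kR}{\gamma}. \tag{6}$$

*Extreme splits.* The midpoints of consecutive training inputs have intensity at most n. So with probability at least $1/2$, none lies within $1/(4(n+s))$ of a given switch of f. In that case every $h_d$ is wrong on half of this neighborhood. Consequently, for every γ,

$$\epsilon_{cv}\ge\frac{s-1}{8(n+s)}. \tag{7}$$

Fix $\delta=1/(32B)$. For $\gamma>1-\delta$ and large m, (7) gives $\Phi\ge B(s-1)$. In each case below we exhibit a split for which Φ is both $o(s)$ and $O(\sqrt s)$. Together with Theorem 1(i), this confines the optimum to $\sqrt m<k\le(1-\delta)m$.

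*The case $\ell/\sqrt s\to\alpha<\infty$.* If $\gamma\sqrt s\to g\in(0,\infty)$, then (6) and Theorem 1(iii) give $\Phi/\sqrt s\to\Psi(g)$. Hence $\Phi(\gamma_{opt})=O(\sqrt s)$, and Theorem 1(ii) shows that $\gamma_{opt}\sqrt s$ is bounded.

Suppose $\gamma_{opt}\sqrt s\to0$ along a subsequence. Along a further subsequence, $kR\to G(0,v)>0$ for some v. Then $\Phi/\sqrt s\to\infty$, a contradiction. So every limit point is positive and minimizes Ψ. Taking $\alpha=0$ and $\beta\in\{\infty,0\}$, and using (4), gives the second and third formulas.

*The case $s=o(\ell^2)$.* Let $H=\ln(\ell^2/s)$, which tends to ∞. Put $\gamma_*=H/(\kappa\ell)$ and $B'=B(s-1)+b_0$. For $\gamma=c\gamma_*$ with c fixed,

$$\frac{e^{-(\kappa+o(1))\gamma\ell}/\gamma}{s\gamma_*}=e^{(1-c+o(1))H}. \tag{8}$$

Theorem 1(iv) therefore gives $\Phi((1+\varepsilon)\gamma_*)=(1+\varepsilon+o(1))B'\gamma_*$, which is $o(\sqrt s)$.

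By Theorem 1(ii), it follows that $\gamma_{opt}=O(\gamma_*)\to0$. If $\gamma_{opt}\ell$ were bounded along a subsequence, Theorem 1(iii) would give $\Phi(\gamma_{opt})\ge c'\ell\gg\sqrt s$ along a further subsequence. So Theorem 1(iv) applies at the optimum.

If $\gamma_{opt}\le(1-\varepsilon)\gamma_*$, the exponential lower bound and (8) give $\Phi(\gamma_{opt})\gg s\gamma_*$. If $\gamma_{opt}\ge(1+2\varepsilon)\gamma_*$, the quadratic lower bound gives $\Phi(\gamma_{opt})\ge(1+2\varepsilon-o(1))B'\gamma_*$. Both contradict optimality, so $\gamma_{opt}\sim\gamma_*$. ∎

For fixed s, the true optimum and the split (1) move in opposite directions as m grows. By (7), using (1) multiplies the error by a factor of order at least $(\ln m)^{1/3}$.

At the noise rate $\eta=0.3$ of Kearns's experiments, $B=4.7375$, and the last two formulas of Theorem 2 read $0.63/\sqrt s$ and $1.02/\sqrt s$. For $s=100$ they give 0.06 and 0.10. He observed an optimum near 0.10, while (1) gives about 1/3. His sample size of 5000 is too small for this agreement to be more than suggestive.

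## 7 FIXED SPLITS AND MONOTONICITY

We first give a sharp form of property (C). By Lemma 3 with $n=m$, training on the whole sample with s known has error $(1+o(1))B(s-1)/m$. By Theorem 1(ii), a constant γ loses a factor of at least $1/(1-\gamma)-o(1)$ against this benchmark. A suitable vanishing γ loses nothing. Define

$$\gamma_0=\frac{\ln\ell}{\kappa\ell}\sim\frac{\theta\ln(1/r)}{\kappa}\cdot\frac{\ln\ln m}{\ln m}.$$

**Corollary 3.** *Fix $\varepsilon>0$. If $\gamma\to0$ and $\gamma\ge(1+\varepsilon)\gamma_0$, then for every s with $s/m$ negligible,*

$$\epsilon_{cv}\sim B(s-1)/m\qquad\text{and}\qquad\Pr[\hat d=s]\to1 .$$

*If $\gamma\le(1-\varepsilon)\gamma_0$, then $m\,\epsilon_{cv}\to\infty$ for every fixed s.*

**Proof:** In the first case, Theorem 1(iv) gives $m|R|\le\ell^{-\varepsilon+o(1)}+O(\gamma)\to0$, as well as the statement about $\hat d$.

In the second case, pass to subsequences. If $k\le\sqrt m$, use Theorem 1(i). If $k\ge\sqrt m$ and $\gamma\ell$ is bounded, part (iii) gives $mR\ge c/\gamma\to\infty$. If $\gamma\ell\to\infty$, part (iv) gives $mR\ge\ell^{\varepsilon-o(1)}\to\infty$. ∎

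For fixed s, Theorem 2 says that $\gamma_{opt}\sim2\gamma_0$. The optimum is twice the smallest split that works.

We turn to property (D). Within each regime of Theorem 2, the formula for $\gamma_{opt}$ decreases with s, as Kearns predicted. The prediction can fail between the last two regimes.

**Corollary 4.** *There are absolute constants $c,C>0$ such that, for every $\eta\le1/20$ and all sufficiently large m,*

$$\gamma_{opt}\le C\eta^{1/3}\ln(1/\eta)\,m^{-1/3}\quad\text{at } s=\lfloor\eta^{1/3}m^{2/3}\rfloor,$$

$$\gamma_{opt}\ge c\,m^{-1/3}\quad\text{at } s=\lfloor m^{2/3}\rfloor .$$

*Thus, for small enough noise, making the target more complex can increase $\gamma_{opt}$ by any prescribed factor.*

**Proof:** For $\eta\le1/20$ we have $1/2\le B\le1$ and $\kappa\ge1/2$. A nonzero $\hat\tau$ is either the first minimizer of the right half of X, or a negative grid point at which $X\le0$. By (3) and (4),

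$$G(0,v)\le\frac\eta{\theta^2}+\sum_{j\ge1}jv\,e^{-jv/2}.$$

For the smaller s we have $\alpha=0$ and $\beta=\eta^{-1/2}$. The choice $g=2\sqrt\eta\ln(1/\eta)$ gives $\Psi(g)=O(\sqrt\eta\ln(1/\eta))$, with an absolute constant. Since $\Psi(g)\ge g/2$, every minimizer of Ψ satisfies the same bound. Dividing by $\sqrt s$ gives the first claim.

For the larger s we have $\alpha=0$ and $\beta=1$, and $\Psi(1)$ is bounded by an absolute constant. With probability $e^{-4}$, X has no jump in $[-2,2]$. If $g\le1$, this forces $|\hat\tau|\ge1$, so $\Psi(g)\ge e^{-4}/g$. Every minimizer is therefore bounded below by an absolute constant. ∎

The reason for the reversal is that at low noise the test set rarely favors an overfitted hypothesis. Its main task is then to detect a missing segment, which requires test points in that segment. Narrower segments need more test data, until near $s=m^{2/3}$ this protection stops being worth its cost in training data.

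In summary, the intervals problem satisfies property (C) in a sharp form, and is itself a natural problem in which property (D) fails. Our constants depend on the tie-breaking rules of Section 2, and Corollary 4 uses the convention that test ties favor the simpler hypothesis. We have not determined the optimal split when s is within a polylogarithmic factor of m. That range includes the targets whose segments are no longer than the extreme runs of noise.
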